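# A Second-Order Perceptron With Order-Optimal Mistakes on Separable Data, and Deterministic Cutting Planes at Quadratic Amortized Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*— The second-order perceptron and the ellipsoid method both spend $O(n^2)$ operations per mistake in dimension $n$, but their mistake bounds are far from optimal. This paper shows that the optimal order is reachable at this cost once the learner may halve the weight of a past example. On any sequence separable with angular margin $\gamma$, the resulting deterministic algorithm makes at most $170\,n\ln(1+1/(n\gamma^2))$ mistakes without knowing $\gamma$. This is optimal up to a constant factor for $n\ge2$ and $\gamma\le1/2$. The algorithm uses $O(n^2)$ amortized operations per mistake in exact arithmetic. It yields a deterministic cutting-plane method that finds a point of a convex set, lying in a cube of half-width $R$ and containing a ball of radius $r$, with $O(n\ln(2R/r))$ oracle calls and $O(n^3\ln(2R/r))$ operations. To our knowledge, comparable bounds previously required randomization and fast matrix multiplication. A kernel version satisfies a log-determinant mistake bound.**

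***Index Terms*— Cutting-plane method, Follow the Bregman Divergence Leader (FTBDL), kernel methods, mistake bound, online learning, second-order perceptron.**

## I. Introduction

ONLINE linear classification is among the oldest problems in learning theory. At round $t$, the learner holds a weight $w_t\in\mathbb R^n$, receives an instance $x_t\neq0$, and then observes a label $y_t\in\{-1,1\}$. The round is a mistake if $y_t\langle w_t,x_t\rangle\le0$. The sequence is separable with angular margin $\gamma>0$ if some unit vector $u$ satisfies

$$y_t\langle u,x_t\rangle\ge\gamma\|x_t\|\quad\text{for all }t. \tag{1}$$

The perceptron makes at most $\gamma^{-2}$ mistakes on such a sequence [2]. Second-order algorithms try to do better by maintaining an $n\times n$ matrix under rank-one updates. Examples include the second-order perceptron (SOP) [3], confidence-weighted learning [4], and NAROW [5]. He *et al.* [1] placed SOP, NAROW, and several adaptive gradient methods in one framework, Follow the Bregman Divergence Leader (FTBDL), and studied their kernelization. They describe the tradeoff behind these methods as $O(n^2)$ work per step in exchange for fewer steps.

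We ask how few mistakes this amount of work can buy. For small $\gamma$, the best possible order is $n\ln(1/\gamma)$. The guarantee of SOP is polynomial in $1/\gamma$ in the worst case. The ellipsoid method also uses one rank-one update per mistake, and guarantees $O(n^2\ln(1/\gamma))$ mistakes [6]–[8].

The same question is central to convex optimization, where a mistake corresponds to a call to a separation oracle. Vaidya's deterministic method [9] needs $O(n\ln(n/\gamma))$ steps, each as costly as a matrix multiplication. Lee *et al.* [12] reduced the amortized cost per step to $n^2$ times a polylogarithmic factor, and Jiang *et al.* [13] reduced it to $O(n^2)$. Both methods are randomized. The second relies on a multilayer data structure built on fast rectangular matrix multiplication.

This paper shows that a modification of SOP suffices. In the algorithms unified in [1], an example's contribution to the adaptive matrix is fixed on arrival. We let the learner halve a stored example at the moment when doing so leaves the weight unchanged. The results are as follows.

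1) Under (1), the algorithm makes $O(n\ln(1+1/(n\gamma^2)))$ mistakes, with $O(n^2)$ amortized operations per mistake and $O(n^2)$ stored numbers (Theorem 1). It is deterministic and needs no fast matrix multiplication. For $n\ge2$ and $\gamma\le1/2$, no learner has a mistake bound of smaller order.
2) It gives a deterministic cutting-plane method with the same cost per step (Theorem 2). This matches the bounds of [13] and removes the factor $n$ from inside their logarithm. To our knowledge, it is the first deterministic method with a number of oracle calls linear in $n$ and quadratic amortized work per call.
3) A kernel version satisfies a log-determinant mistake bound on separable data, without the squared-margin factor of SOP (Theorem 3). It extends to nonseparable data at the price of a constant multiple of the squared hinge loss. Its amortized cost per mistake is quadratic in the number of mistakes.

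Section II reviews earlier work. Section III presents the update and its invariants. Section IV derives the mistake bound and the cutting-plane method. Section V treats kernels, and Section VI concludes. Proofs are collected in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|w\|_A^2=\langle w,Aw\rangle$, and $\preceq$ is the positive semidefinite order. We write $T$ for the number of rounds and $M$ for the number of mistakes. An *operation* is an exact addition, subtraction, multiplication, division, comparison, or square root of real numbers. Bit complexity is not analyzed.

## II. Review

### A. Second-Order Perceptron

With quadratic divergences centered at the origin, FTBDL on $\mathbb R^n$ takes the form [1]

$$w=\arg\min_v\ \frac12\|v\|_A^2+\Big\langle\sum_{\tau\in S}g_\tau,v\Big\rangle,\qquad A=\alpha I+\sum_{\tau\in S}Q_\tau. \tag{2}$$

For SOP, $S$ is the set of past mistakes, $g_\tau=-y_\tau x_\tau$, and $Q_\tau=x_\tau x_\tau^\top$. SOP also adds the current instance to $A$, which does not change the sign of the prediction.

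Let $K$ be the Gram matrix of the mistaken instances. If $y_t\langle u,x_t\rangle\ge1$ on these instances, then SOP satisfies [3]

$$M^2\le\Big(\alpha\|u\|^2+\sum_{\tau\in S}\langle u,x_\tau\rangle^2\Big)\ln\det(I+K/\alpha). \tag{3}$$

The sum in (3) penalizes examples that $u$ classifies with a large margin. For unit instances, each term can be as large as $\|u\|^2=\gamma^{-2}$.

### B. Cutting-Plane Methods

A cutting-plane method can learn a halfspace by treating each mistake as a cut [6]. Table I lists the resulting guarantees, where $\omega$ is the exponent of matrix multiplication. Rodomanov and Nesterov [14] combine the dimension-free rate of the subgradient method with the rate of the ellipsoid method in one algorithm.

**TABLE I. Orders of the guarantees under (1), for $\gamma\le1/2$**

| Method | Mistakes | Amortized operations per mistake | Deterministic |
|---|---|---|---|
| Perceptron [2] | $\gamma^{-2}$ | $n$ | Yes |
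| Ellipsoid [6]–[8] | $n^2\ln(1/\gamma)$ | $n^2$ | Yes |
| Volumetric center [9] | $n\ln(n/\gamma)$ | $n^\omega$ | Yes |
| Analytic center [10] | $n\ln^2(n/\gamma)$ | $n^\omega\ln^{O(1)}(n/\gamma)$ | Yes |
| Random walk [11] | $n\ln(n/\gamma)$ | Higher polynomial | No |
| Lee *et al.* [12] | $n\ln(n/\gamma)$ | $n^2\ln^{O(1)}(n/\gamma)$ | No |
| Jiang *et al.* [13] | $n\ln(n/\gamma)$ | $n^2$ | No |
| This paper | $n\ln(1+1/(n\gamma^2))$ | $n^2$ | Yes |

### C. Related Techniques

Several ingredients of our method have precedents. Rescaling algorithms for conic feasibility [15]–[17] compare a determinant or volume with a short nonnegative combination of constraints. Dual certificates have also been used recently in online margin classification [18]. Scaling a new example according to the current matrix is common to [4], [5], and [9]. Atkinson and Vaidya [10] reconsider a cut when its slack has doubled.

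Our update follows a piecewise linear path with a ratio test, as do Wolfe's method [19] and incremental support vector learning [20]. Our compression step combines greedy column removal [21] with the aggregation of cuts used in bundle methods [22]. The new ingredients are the halving rule and the accounting that bounds both the number of halvings and their effect on the determinant.

## III. Reweighted Second-Order Perceptron

### A. Stored Vectors

The algorithm runs in *epochs*. It maintains a weight $w$ and stored vectors $a_i$, $i\in S$, each with a *target* $c_i$. Vectors present at the start of an epoch are called *carried* and have target $3$. Vectors created during the epoch are called *new* and have target $1$. For $J\subseteq S$, define

$$A_J=I+\sum_{i\in J}a_ia_i^\top,\qquad A=A_S,\qquad r_i=c_i-\langle a_i,w\rangle. \tag{4}$$

Each epoch starts with $w=0$. Let $A_0$ be the value of $A$ at that moment, and let $b$ be the sum of the carried vectors at that moment. In the first epoch, $S$ is initially empty, so $A_0=I$ and $b=0$.

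Between updates, we maintain

$$w+3b=\sum_{i\in S}r_ia_i. \tag{5}$$

*Remark 1:* Equation (5) is equivalent to $w=A^{-1}(\sum_ic_ia_i-3b)$. In the first epoch, this is the FTBDL rule (2) with $\alpha=1$, $g_i=-a_i$, and $Q_i=a_ia_i^\top$. It is therefore SOP on rescaled examples.

We scale each new example so that it multiplies $\det A$ by at least $6/5$. Repeated growth of the determinant makes the stored vectors long, while $w$ stays short. If the coefficients $r_i$ are bounded below by a positive constant, then (5) exhibits a short positive combination of long vectors, which eventually contradicts (1).

The difficulty is that $r_i$ may become negative. We prevent this with one observation. If $\langle a,w\rangle=2c/3$, then

$$\big(c-\langle a,w\rangle\big)a=\frac c3\,a=\Big(c-\Big\langle\frac a2,w\Big\rangle\Big)\frac a2. \tag{6}$$

At this margin, halving $a$ doubles its coefficient and preserves (5) with the same $w$.

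### B. Update Rule

On a mistake, Algorithm 1 is called with $x=y_tx_t$. It moves $w$ in the second-order direction and halves every stored vector that reaches the margin in (6).

**Algorithm 1** Update($x$)

```
Input: x ≠ 0 with <w, x> ≤ 0.
λ ← 0.
loop
    d ← A^{-1} x.
    s ← the least s ≥ 0 such that
          (a) (λ + s) <x, w + s d> = 5/36, or
          (b) <a_i, w + s d> = 2 c_i / 3 for some i in S.
    w ← w + s d;  λ ← λ + s.
    if (a) holds then
        store the new vector (6/5) λ x with target 1;  return.
    else
        a_i ← a_i / 2 for one index i satisfying (b).
end loop
```

The step $s$ exists because the left side of (a) is at most $5/36$ at $s=0$ and tends to infinity. Finding it requires one scalar quadratic equation and $|S|$ scalar linear equations. Storing or halving a vector changes $A$ by a rank-one matrix, so $A^{-1}$ is maintained by the Sherman–Morrison formula.

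### C. Theoretical Properties

The following three propositions concern a single epoch and do not assume separability. They are proved in Appendices A–C.

*Proposition 1:* At all times, $r_i\ge c_i/3\ge1/3$ for every $i\in S$. Equation (5) holds between updates.

The next result shows that halvings are rare. An update adds at most $1/6$ to $\|w\|_A^2$, while a halving removes at least $1/3$.

*Proposition 2:* Suppose that $m$ updates have been started in the epoch. Let $H_1$ and $H_2$ count the halvings so far of new and carried vectors, respectively. Then

$$\|w\|_A^2+\frac{H_1}3+3H_2\le\frac m6. \tag{7}$$

In particular, every update terminates, and $m$ updates make at most $3m/2$ passes through the loop.

Halvings can therefore undo only part of the growth of the determinant.

*Proposition 3:* Suppose that $m$ updates have been completed. Let $C$ index the carried vectors, and let $U$ index the new vectors that have never been halved. Then $|U|\ge m/2$, and $\|a_j\|^2\ge1/5$ for $j\in U$. Moreover,

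$$\det A_{C\cup J}\ge(6/5)^{|J|}\det A_C\quad\text{for all }J\subseteq U, \tag{8}$$

and

$$\ln\det A\ge\ln\det A_0+\frac m{12}. \tag{9}$$

## IV. Optimal Mistake Bound and Cutting Planes

### A. Compression

A pass through the loop costs $O(n^2+n|S|)$ operations. To keep $|S|=O(n)$, Algorithm 2 ends an epoch after $216n$ updates. It retains $n$ vectors that preserve enough of the determinant and merges the others into one vector. The number of stored vectors never exceeds $217n+1\le218n$.

**Algorithm 2** Reweighted Second-Order Perceptron

```
Initialize: w ← 0;  S ← ∅.
for t = 1, 2, ... do
    Predict with the sign of <w, x_t> and observe y_t.
    if y_t <w, x_t> ≤ 0 then Update(y_t x_t).
    if the current epoch contains 216 n updates then
        f_i ← r_i a_i for all i in S;  J ← S.
        while |J| > n do
            remove from J an index i minimizing <a_i, A_J^{-1} a_i>.
        Replace the stored vectors by the n + 1 vectors
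            f_i / 9 (i in J)   and   (sum of f_i over S \ J) / 9,
        each with target 3.
        w ← 0;  recompute A^{-1};  start a new epoch.
end for
```

The loss from compression is smaller than the gain in (9), as shown in Appendix D.

*Proposition 4:* Every epoch starts with $\|b\|\le\sqrt n$. From one epoch to the next, $\ln\det A_0$ increases by at least $5n$. Each compression takes $O(n^3)$ operations.

### B. Main Result

*Theorem 1:* On every sequence satisfying (1), Algorithm 2 makes

$$M\le170\,n\ln\Big(1+\frac1{n\gamma^2}\Big) \tag{10}$$

mistakes. Over $T$ rounds, it uses $O(nT+n^2M)$ operations and stores $O(n^2)$ numbers.

The proof is in Appendix E. Since the algorithm is deterministic, the instances may be chosen with full knowledge of its state. The right side of (10) never exceeds $170\gamma^{-2}$, so the order of the perceptron bound is retained when the margin is large.

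The standard bisection argument shows that (10) has the right order. We include it in Appendix F for completeness.

*Proposition 5:* Let $n\ge2$ and $0<\gamma\le1/2$. Every deterministic learner makes at least $\frac n{12}\ln(1+1/(n\gamma^2))$ mistakes on some sequence satisfying (1). Every randomized learner makes at least half this number in expectation on some such sequence.

*Remark 2:* Under (1), the matrices remain polynomially conditioned. Between updates, (5), (7), and Proposition 4 give $\sum_i\|a_i\|\le3\|w+3b\|/\gamma\le27\sqrt n/\gamma$. Hence $I\preceq A\preceq(1+729n/\gamma^2)I$.

### C. Cutting Planes

A separation oracle for a convex set $\mathcal K\subseteq\mathbb R^n$ receives a point $q$. It either reports that $q\in\mathcal K$ or returns a unit vector $g$ with $\langle g,z-q\rangle\ge0$ for all $z\in\mathcal K$.

Given $R>0$, run Algorithm 2 in $\mathbb R^{n+1}$ with all labels equal to $1$. Write its weight as $w=(v,\tau)$, where $\tau\in\mathbb R$, and generate instances as follows.

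1) If $\tau\le0$, present $x=(0,1)$.
2) If $\tau>0$, query $q=Rv/\tau$. Stop if $q\in\mathcal K$. Otherwise, present $x=(Rg,-\langle g,q\rangle)$.

*Theorem 2:* Suppose that $\mathcal K$ contains a ball of radius $r\in(0,R]$ whose center has norm at most $R$. Let

$$N(r)=170(n+1)\ln\Big(1+\frac{25R^2}{(n+1)r^2}\Big). \tag{11}$$

The above deterministic procedure finds a point of $\mathcal K$ using at most $N(r)+1$ oracle calls and $O(n^2N(r))$ further operations. It stores $O(n^2)$ numbers and does not need $r$.

If $\mathcal K\subseteq[-R_\infty,R_\infty]^n$, we may take $R=\sqrt nR_\infty$. The method then uses $O(n\ln(2R_\infty/r))$ calls and $O(n^3\ln(2R_\infty/r))$ operations. The randomized method of [13] has these bounds with $nR_\infty/r$ inside the logarithms. The deterministic method of [9] uses $O(n^{\omega+1}\ln(nR_\infty/r))$ operations.

The classical reduction from minimization to feasibility [7] gives the following consequence. Both results are proved in Appendix G.

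*Proposition 6:* Let $\mathcal F$ be a compact convex set with a separation oracle. Suppose that it lies in the ball of radius $R$ about the origin and contains a ball of radius $r$. Let $f$ be continuous and convex on $\mathcal F$, with an oracle returning its value and a subgradient at any point of $\mathcal F$. For every $\epsilon\in(0,1)$, a deterministic procedure finds $q\in\mathcal F$ with

$$f(q)-\min_{\mathcal F}f\le\epsilon\Big(\max_{\mathcal F}f-\min_{\mathcal F}f\Big) \tag{12}$$

using at most $N(\epsilon r)+1$ calls to each oracle and $O(n^2N(\epsilon r))$ further operations.

For a cube, this gives $O(n\ln(2/\epsilon))$ calls, which is the optimal order as $\epsilon\to0$ [7].

## V. Kernelization

### A. Dual Form

Let the instances lie in a reproducing kernel Hilbert space. We run Algorithm 2 without compression, so that the first epoch never ends. Each stored vector is then a positive multiple of one signed instance.

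Let $P$ have the stored vectors as columns, and set $\Gamma=I+P^\top P$ and $\kappa=P^\top x$. The identity $P^\top(I+PP^\top)^{-1}=\Gamma^{-1}P^\top$, used for kernelization in [1] and [3], gives

$$\big(\langle a_i,d\rangle\big)_{i\in S}=\Gamma^{-1}\kappa,\qquad\langle x,d\rangle=\langle x,x\rangle-\kappa^\top\Gamma^{-1}\kappa. \tag{13}$$

It suffices to maintain $\Gamma$, its inverse, the scales of the stored vectors, and their margins $\langle a_i,w\rangle$. Predictions follow from (5). A halving changes one row and column of $\Gamma$, and a new vector adds one row and column. In either case, $\Gamma^{-1}$ is updated in $O(|S|^2)$ operations.

By Proposition 2, the total cost is $O(TM)$ kernel evaluations and $O(TM+M^3)$ operations. As a function of $T$ and $M$, this is the cost of kernel SOP.

### B. Mistake Bound

*Theorem 3:* Suppose that the algorithm without compression has made $M\ge1$ mistakes, and let $K$ be the Gram matrix of the mistaken instances. For every $u$ with $y_t\langle u,x_t\rangle\ge1$ on these instances,

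$$M\le22\ln\det\Big(I+\frac{24\|u\|^2}{M}K\Big). \tag{14}$$

The proof is in Appendix H. For comparison, substituting $\alpha=M/\|u\|^2$ into (3) gives a bound of the same form, multiplied by $1+M^{-1}\sum_{\tau\in S}\langle u,x_\tau\rangle^2$. Theorem 3 replaces this factor by a constant and requires no tuning.

*Remark 3:* Suppose that $\|u\|=1/\gamma$, that $\|x_t\|\le1$, and that every instance is within distance $\delta$ of a subspace of dimension $D$. Split $M^{-1}\sum_{\tau\in S}x_\tau x_\tau^\top$ into blocks along this subspace and its orthogonal complement. The diagonal blocks have traces at most $1$ and $\delta^2$. Fischer's determinant inequality and (14) give

$$M\le22D\ln\Big(1+\frac{24}{D\gamma^2}\Big)+\frac{528\,\delta^2}{\gamma^2}. \tag{15}$$

The algorithm does not need to know the subspace. For the Gaussian kernel $\exp(-\|z-z'\|^2/2)$ on the unit ball of $\mathbb R^k$, truncating the Taylor features at degree $q$ gives $\delta^2\le1/(q+1)!$ and $D\le(q+1)^k$. Hence $M=O(\ln^{k+1}(1/\gamma))$ for fixed $k$ and $\gamma\le1/2$.

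### C. Nonseparable Data

Following Freund and Schapire [23], give each instance a private coordinate of size $\Delta>0$. This adds $\Delta^2$ to the diagonal of the Gram matrix.

*Proposition 7:* Run the algorithm without compression on the augmented instances of an arbitrary sequence. Let $K$ be the Gram matrix of the original instances on its $M\ge1$ mistake rounds. For any $u$, let $L(u)$ be the sum of $\max\{0,1-y_t\langle u,x_t\rangle\}^2$ over these rounds, and let $W=\|u\|^2+L(u)/\Delta^2$. Then

$$M\le528\big(L(u)+\Delta^2\|u\|^2\big)+22\ln\det\Big(I+\frac{24W}MK\Big). \tag{16}$$

For instances in the unit ball of $\mathbb R^n$, the last term is at most $22n\ln(1+24W/n)$. With $\Delta=1/B$, the bound for competitors of norm at most $B$ thus depends only logarithmically on $B$. The proof is in Appendix H.

## VI. Conclusion

Allowing a second-order perceptron to halve past examples gives the optimal order of mistakes on separable data, at the amortized cost per step of the ellipsoid method. The same algorithm is a deterministic cutting-plane method, and its uncompressed form can be kernelized.

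The constants have not been optimized, and we report no experiments. A finite-precision analysis and a worst-case $O(n^2)$ bound per step remain to be given. It would also be useful to obtain (16) in $\mathbb R^n$ with storage independent of $M$.

## Appendix

### A. Proof of Proposition 1

A carried vector starts with margin $\langle a_i,w\rangle=0$. A new vector starts with margin $(6/5)(5/36)=1/6$. By the choice of $s$, no move takes a margin above $2c_i/3$. A halving lowers the margin concerned to $c_i/3$. Hence $r_i\ge c_i/3$ at all times.

At the start of the epoch, both sides of (5) equal $3b$. We show that, during an update,

$$w+3b=\sum_{i\in S}r_ia_i+\lambda x. \tag{17}$$

This holds initially because $\lambda=0$. A move adds $sd$ to the left side. Since $Ad=x$, it adds $-s(A-I)d+sx=sd$ to the right side. A halving preserves both sides by (6).

Finally, the new vector $a=(6/5)\lambda x$ has coefficient $5/6$. Its contribution to the sum is exactly $\lambda x$, so (17) becomes (5). ∎

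### B. Proof of Proposition 2

Let $E$ denote the left side of (7). It is zero at the start of the epoch. We have

$$\|w\|_A^2=\|w\|^2+\sum_{i\in S}\langle a_i,w\rangle^2.$$

Halving $a_i$ decreases this quantity by $(2c_i/3)^2-(c_i/3)^2=c_i^2/3$. The decrease is $1/3$ for a new vector and $3$ for a carried vector. Thus halvings leave $E$ unchanged.

Consider any finite initial part of an update, and write $p(\lambda)=\langle x,w\rangle$. During a move,

$$\frac{dE}{d\lambda}=2\langle Ad,w\rangle=2p(\lambda),\qquad p'(\lambda)=\langle x,A^{-1}x\rangle.$$

Until the new vector is stored, $A$ can only decrease. Hence the slopes of $p$ are nondecreasing, and $p$ is convex. Since $p(0)\le0$, the increase of $E$ so far is

$$2\int_0^\lambda p(\mu)\,d\mu\le\lambda\big(p(0)+p(\lambda)\big)\le\lambda p(\lambda)\le\frac5{36}.$$

The last inequality holds because the update stops when $\lambda p(\lambda)$ first reaches $5/36$.

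Storing the new vector adds $(1/6)^2$ to $E$. One update therefore adds at most $1/6$, which proves (7) at every stage.

In particular, $H_1+H_2\le m/2$. Every pass through the loop either halves a vector or ends an update, so the remaining claims follow. ∎

### C. Proof of Proposition 3

By (7), $|U|\ge m-H_1\ge m/2$.

Let $A^{(j)}$ be the value of $A$ just before a new vector $a_j$ is stored. In that update, every slope of $p$ is at most $\langle x,(A^{(j)})^{-1}x\rangle$. Since $p(0)\le0$,

$$\frac5{36}=\lambda p(\lambda)\le\lambda^2\langle x,(A^{(j)})^{-1}x\rangle.$$

For $j\in U$, the vector $a_j$ still equals $(6/5)\lambda x$. Therefore,

$$\langle a_j,(A^{(j)})^{-1}a_j\rangle\ge\frac15. \tag{18}$$

As $A^{(j)}\succeq I$, this also gives $\|a_j\|^2\ge1/5$.

Fix $J\subseteq U$. Starting from $A_C$, add the matrices $a_ja_j^\top$, $j\in J$, in order of creation. Let $B_j$ be the matrix reached just before $j$ is added. Every vector in $B_j$ was already stored when $a_j$ was created, and stored vectors only shrink. Hence $B_j\preceq A^{(j)}$. By (18),

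$$\frac{\det(B_j+a_ja_j^\top)}{\det B_j}=1+\langle a_j,B_j^{-1}a_j\rangle\ge\frac65.$$

Multiplying these inequalities proves (8).

For any positive definite $B$, with $h=\langle a,B^{-1}a\rangle$,

$$\frac{\det(B+aa^\top/4)}{\det(B+aa^\top)}=\frac{1+h/4}{1+h}\ge\frac14.$$

Thus $\det A_C\ge4^{-H_2}\det A_0$. We now use $A\succeq A_{C\cup U}$, $\ln(6/5)\ge1/6$, and $\ln4\le3/2$ to obtain

$$\begin{aligned}
\ln\det A-\ln\det A_0&\ge\frac{m-H_1}6-\frac{3H_2}2\\
&=\frac m6-\frac12\Big(\frac{H_1}3+3H_2\Big)\ge\frac m{12}.
\end{aligned}$$

The last step is (7). ∎

### D. Proof of Proposition 4

Primes denote quantities at the start of the next epoch. Suppose that $\|b\|\le\sqrt n$, as holds in the first epoch. After $216n$ updates, (7) gives $\|w\|\le6\sqrt n$. By (5),

$$\|b'\|=\frac19\Big\|\sum_{i\in S}f_i\Big\|=\frac{\|w+3b\|}9\le\sqrt n.$$

Consider a removal step with $|J|=k>n$, and let $\sigma_i=\langle a_i,A_J^{-1}a_i\rangle$. Since

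$$\sum_{i\in J}\sigma_i=\operatorname{Tr}(I-A_J^{-1})\le n,$$

the removed index has $\sigma_i\le n/k$. Its removal multiplies the determinant by $1-\sigma_i\ge(k-n)/k$. The final set $J$ therefore satisfies

$$\frac{\det A_J}{\det A}\ge\prod_{k=n+1}^{|S|}\frac{k-n}k=\binom{|S|}n^{-1}\ge(218e)^{-n}.$$

By Proposition 1, each retained vector $f_i/9$ is a multiple of $a_i$ with coefficient at least $1/27$. Hence $A_0'\succeq A_J/729$. Together with (9), this gives

$$\ln\det A_0'-\ln\det A_0\ge n\big(18-\ln(218e)-\ln729\big)\ge5n,$$

because $\ln(218e)<6.39$ and $\ln729<6.6$.

Computing all the initial $\sigma_i$ takes $O(n^3)$ operations. When $i$ is removed, the Sherman–Morrison formula updates the inverse and gives

$$\sigma_j\leftarrow\sigma_j+\frac{\langle a_j,A_J^{-1}a_i\rangle^2}{1-\sigma_i},$$

where the right side uses the values before removal. Each of the $O(n)$ removals thus costs $O(n^2)$. The inverse of $A_0'$ is obtained from $I$ by $n+1$ rank-one updates. ∎

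### E. Proof of Theorem 1

The set $\mathcal C=\{a:\langle u,a\rangle\ge\gamma\|a\|\}$ is a convex cone containing every $y_tx_t$. All stored vectors are nonnegative combinations of signed instances, so they belong to $\mathcal C$. Put $\rho=1/(n\gamma^2)$.

*Case 1: $\rho<7.2$.* Suppose that $m$ updates have been completed in the first epoch. Propositions 1–3 give

$$\sqrt{\frac m6}\ge\|w\|\ge\langle u,w\rangle=\sum_ir_i\langle u,a_i\rangle\ge\frac\gamma3\cdot\frac m2\cdot\frac1{\sqrt5}.$$

Hence $m\le30/\gamma^2=30n\rho<216n$, and the first epoch never ends. By concavity and $\ln8.2>2$, we have $\rho\le3.6\ln(1+\rho)$ in this range. Therefore, $M\le108n\ln(1+\rho)$.

*Case 2: $\rho\ge7.2$.* Suppose that $k$ epochs have been completed. Let $B$ have as columns the carried vectors $b_j$ at the start of the next epoch, and let $s_1,\dots,s_n$ be its singular values. The triangle inequality for the nuclear norm and Proposition 4 give

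$$\sum_{l=1}^ns_l\le\sum_j\|b_j\|\le\frac{\langle u,b\rangle}\gamma\le\frac{\sqrt n}\gamma.$$

Using Proposition 4 again, then $1+s^2\le(1+s)^2$ and concavity, we obtain

$$5nk\le\ln\det(I+BB^\top)\le2\sum_{l=1}^n\ln(1+s_l)\le2n\ln(1+\sqrt\rho).$$

Since $(1+\sqrt\rho)^2\le2(1+\rho)$, it follows that $5k\le\ln2+\ln(1+\rho)$. Hence

$$M\le216n(k+1)\le246n+43.2\,n\ln(1+\rho)\le170n\ln(1+\rho),$$

where the last step uses $\ln(1+\rho)>2$.

A prediction costs $O(n)$ operations. By Proposition 2, there are at most $3M/2$ passes through the loop, each costing $O(n^2)$. There are at most $M/(216n)$ compressions, each costing $O(n^3)$. The state consists of $O(n)$ vectors and one $n\times n$ matrix. ∎

### F. Proof of Proposition 5

In a coordinate plane, start with an arc of unit vectors of length $\pi$. Present a unit instance orthogonal to the midpoint of the arc. Choose the label opposite to the prediction, and keep the half of the arc consistent with that label.

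After $k$ such rounds, the final midpoint lies on the correct side of every earlier midpoint, at an angle between $\pi2^{-k-1}$ and $\pi/2$. Its margin on all $k$ examples is at least $\sin(\pi2^{-k-1})\ge2^{-k}$.

Repeat this in $m$ orthogonal planes, where

$$m=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac1{4\gamma^2}\Big\rfloor\Big\}\ge1,\qquad k=\Big\lfloor\frac12\log_2\frac1{m\gamma^2}\Big\rfloor\ge1.$$

The sum of the final midpoints, divided by $\sqrt m$, is a unit vector with margin at least $2^{-k}/\sqrt m\ge\gamma$. The learner makes $mk$ mistakes.

Put $\rho=1/(n\gamma^2)$. If $m=\lfloor1/(4\gamma^2)\rfloor$, then $mk\ge n\rho/8\ge\frac n8\ln(1+\rho)$. Otherwise, $m\ge n/3$ and $1/(m\gamma^2)\ge\max\{4,2\rho\}\ge1+\rho$, so $k\ge\frac14\log_2(1+\rho)$. The claimed bound follows in both cases.

For a randomized learner, choose the labels independently and uniformly. Every resulting sequence satisfies (1), and the expected number of mistakes is at least $mk/2$. ∎

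### G. Proofs of Theorem 2 and Proposition 6

Every presented instance is a mistake. Indeed, $\langle w,x\rangle=\tau\le0$ in the first case of the procedure, and $\langle w,x\rangle=0$ in the second.

Let $z$ be the center of the ball in $\mathcal K$, and set $\tilde u=(z/R,1)$. Then $\|\tilde u\|\le\sqrt2$. The instance $(0,1)$ has angular margin at least $1/\sqrt2$ with respect to $\tilde u$.

For $x=(Rg,-\langle g,q\rangle)$, put $\delta=\langle\tilde u,x\rangle=\langle g,z-q\rangle$. Since $z-rg\in\mathcal K$, we have $\delta\ge r$. Moreover, $\|x\|\le R+|\langle g,q\rangle|\le2R+\delta$. Hence

$$\frac{\langle\tilde u,x\rangle}{\|\tilde u\|\|x\|}\ge\frac\delta{\sqrt2(2R+\delta)}\ge\frac r{\sqrt2(2R+r)}\ge\frac r{5R}.$$

By Theorem 1 in dimension $n+1$, at most $N(r)$ instances are presented. Every unsuccessful oracle call produces one of them. This proves Theorem 2.

For Proposition 6, use the same procedure with the following cuts. If $q\notin\mathcal F$, use the separation oracle of $\mathcal F$. If $q\in\mathcal F$, record $f(q)$ and obtain a subgradient $\xi$. If $\xi=0$, return $q$, which is optimal. Otherwise, use $g=-\xi/\|\xi\|$. After $\lfloor N(\epsilon r)\rfloor+1$ instances, return the best recorded point.

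Let $q^*$ minimize $f$, and put $\mathcal K=(1-\epsilon)q^*+\epsilon\mathcal F$. This subset of $\mathcal F$ contains a ball of radius $\epsilon r$, and all its points satisfy (12).

Suppose that no recorded point satisfies (12). Then, for each recorded $q$ and every $z\in\mathcal K$,

$$\langle\xi,z-q\rangle\le f(z)-f(q)<0.$$

All the cuts are therefore valid for $\mathcal K$. The first part of the proof allows at most $N(\epsilon r)$ instances, which is a contradiction. The operation count follows from Propositions 2 and 4, which do not assume separability. ∎

### H. Proofs of Theorem 3 and Proposition 7

All computations take place in the finite-dimensional span of the instances seen so far, so Propositions 1–3 apply with $C=\emptyset$ and $b=0$. Index the stored vectors by their mistake rounds, and write $a_j=\alpha_jy_jx_j$ with $\alpha_j>0$. By (5) and (7),

$$\frac13\sum_j\alpha_j\le\sum_jr_j\langle u,a_j\rangle=\langle u,w\rangle\le\|u\|\sqrt{\frac M6}.$$

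At most $M/4$ of the $\alpha_j$ exceed four times their average. Since $|U|\ge M/2$, there is a set $J\subseteq U$ with $|J|\ge M/4$ on which

$$\alpha_j^2\le\Big(\frac{12\|u\|}M\sqrt{\frac M6}\Big)^2=\frac{24\|u\|^2}M.$$

By (8), monotonicity of the determinant, and $\det(I+XX^\top)=\det(I+X^\top X)$,

$$\frac M4\ln\frac65\le\ln\det A_J\le\ln\det\Big(I+\frac{24\|u\|^2}MK\Big).$$

Since $4/\ln(6/5)<22$, Theorem 3 follows.

For Proposition 7, the augmented instances are $(x_t,\Delta e_t)$, where the $e_t$ are orthonormal. Let $\xi_t=\max\{0,1-y_t\langle u,x_t\rangle\}$, and define

$$\tilde u=\Big(u,\ \frac1\Delta\sum_{t\in S}y_t\xi_te_t\Big).$$

Then $\|\tilde u\|^2=W$, and $\tilde u$ has margin at least $1$ on every mistaken augmented instance. Apply Theorem 3 with Gram matrix $K+\Delta^2I$. With $\beta=24W/M$,

$$\ln\det\big(I+\beta(K+\Delta^2I)\big)\le\ln\det(I+\beta K)+M\beta\Delta^2.$$

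Since $22M\beta\Delta^2=528\big(L(u)+\Delta^2\|u\|^2\big)$, this proves (16). ∎
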